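# The computational limit of robust minimum information loss estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; Breakdown; Concentration step; Minimum information loss determinant estimate; Small set expansion; Submodularity; Trimmed minimum information loss estimate

**Abstract.** The TMIL and MILD estimates of Lind, Wiens and Yohai average one half of a sample of positive definite matrices, chosen to minimize an information loss or a determinant. We determine how well such a half can be computed. Suppose that a fixed fraction $\varepsilon\in(0,1/2)$ of the sample is arbitrary and that the remainder has information loss $D$. The exact TMIL subsample then has loss at most $D$. The published algorithm, without its optional genetic search, has worst-case loss of order $e^D$ for large $D$. For any fixed $\tau>0$ we give a polynomial-time algorithm with loss at most $(1+\tau)D/(1-2\varepsilon)$, whatever the dimension and the condition numbers. If the Small Set Expansion Hypothesis holds and P $\ne$ NP, no polynomial-time algorithm attains a constant below $1/(1-2\varepsilon)$ in all dimensions. For MILD the corresponding limit, under the same assumptions, is an excess of $2\varepsilon D/(1-2\varepsilon)$ over the log determinant of the clean average.

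## 1. Introduction and Summary

Multichannel recordings are often stored only as covariance or cross-spectrum matrices, one for each subject, and some of these matrices are spoiled by artefacts. To pool such data, Lind et al. (2013) proposed two robust estimates, each an average of $h$ of the $n$ matrices. The Trimmed Minimum Information Loss (TMIL) estimate uses the subsample that loses the least Kullback–Leibler information on being replaced by its average. The Minimum Information Loss Determinant (MILD) estimate uses the subsample whose average has the least determinant.

Exhaustive search is impractical, so Lind et al. use concentration steps of the kind introduced by Rousseeuw and van Driessen (1999), starting once from each sample member. In their simulations a genetic search improved very little on these starts. We ask how much improvement is possible in the worst case.

Suppose that some $k>h$ of the matrices have information loss $D$, and put

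$$\Gamma=\frac{n-h}{k-h}.$$

When $h=n/2$ and $k=(1-\varepsilon)n$, this is $1/(1-2\varepsilon)$. For TMIL our results are as follows, and each has a counterpart for MILD.

1. Starting from sample members can give a loss exponential in $D$. So can starting from all averages of any fixed number of members (Section 2).
2. Starts obtained from a convex program give a loss of at most $(1+\tau)\Gamma D$, in polynomial time for fixed $\tau>0$, without knowledge of $k$ (Section 3).
3. Under the Small Set Expansion Hypothesis and P $\neq$ NP, the constant $\Gamma$ cannot be lowered for any fixed proportions $1/2\le h/n<k/n<1$ (Section 4).

In both negative results the dimension grows with the sample.

For squared Euclidean loss the limiting constant is 1. There the average of a few well-chosen points is a nearly optimal centre (Inaba et al., 1994), which gives an approximation scheme for the trimmed problem (Shenmaier, 2012). Ackermann et al. (2010) extend this sampling property to Bregman divergences within a constant factor of a squared Mahalanobis distance. The information loss admits no such comparison on the whole positive definite cone. Brécheteau et al. (2021) give statistical theory and a local algorithm for trimmed Bregman clustering.

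Hardt and Moitra (2013) used small set expansion to prove hardness for robust subspace recovery. The closest guarantee known to us is that of Gao et al. (2025) for the minimum volume ellipsoid of vector data. They trade coverage against volume, with a factor depending on a condition number, and show under the same hypothesis that some such dependence is needed. We know of no earlier constant-factor guarantee for TMIL on unrestricted positive definite data.

Our algorithm uses the convex extension of Lovász (1983). Rounding by level sets is also a known device, and it gives the trade-off $\Gamma$ for graph cuts in Hayrapetyan et al. (2005). The main work here is to separate a submodular part from the information loss, for matrices that need not commute, at a cost arbitrarily close to 1. Proofs are collected in the Appendix.

## 2. The concentration algorithms

Let $S_1,\dots,S_n$ be $p\times p$ positive definite Hermitian matrices. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Frobenius norm and $\succeq$ for the positive semidefinite order. Scalar functions act on Hermitian matrices through their eigenvalues. Put $f(\lambda)=\lambda-\log\lambda-1$ and

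$$\Delta(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-p=\operatorname{tr}f(\Sigma^{-1/2}S\Sigma^{-1/2}).$$

For an index set $H$, let $\bar S_H$ be the average of its members. Its information loss $\bar\Delta_H$ is the average of $\Delta(S_j,\bar S_H)$ over $H$. This equals $\log|\bar S_H|$ minus the average of $\log|S_j|$ over $H$.

Both estimates minimize, over sets of size $h$, a criterion

$$Q(H)=\bar\Delta_H+\bar b_H,$$

where $\bar b_H$ is the average over $H$ of numbers $b_j$. For TMIL, $b_j=0$. For MILD, $b_j=\log|S_j|$, so that $Q(H)=\log|\bar S_H|$. **All statements about $Q$ apply to both criteria.** Direct calculation gives

$$\frac1{\#H}\sum_{j\in H}\{\Delta(S_j,\Sigma)+b_j\}=Q(H)+\Delta(\bar S_H,\Sigma).\tag{1}$$

A *concentration step* from $\Sigma$ selects the set $H(\Sigma)$ of $h$ indices with the smallest scores $\Delta(S_j,\Sigma)+b_j$, and replaces $\Sigma$ by their average. By (1),

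$$Q(H(\Sigma))\le\sum_jw_j\{\Delta(S_j,\Sigma)+b_j\}\quad\text{whenever }0\le w_j\le\frac1h,\ \sum_jw_j=1.\tag{2}$$

In particular, if $\#K\geq h$ then $Q(H(\Sigma))\le Q(K)+\Delta(\bar S_K,\Sigma)$. Taking $\Sigma=\bar S_K$ shows that the exact minimum of $Q$ is at most $Q(K)$. We think of $K$ as the clean part of the sample and measure algorithms against it.

**Definition 1.** An algorithm has *factor $C$ at $k$* if it returns a set $H$ of size $h$ with

$$Q(H)\le Q(K)+(C-1)\bar\Delta_K\quad\text{for every }K\text{ of size }k.$$

For TMIL this says $\bar\Delta_H\le C\bar\Delta_K$. For MILD it says $|\bar S_H|\le|\bar S_K|\exp\{(C-1)\bar\Delta_K\}$. The exact estimates have factor 1.

### 2.1. Starting from sample members

Without the genetic search, the algorithms of Lind et al. iterate concentration steps from each of $S_1,\dots,S_n$ and keep the best result. The next theorem shows that their worst-case excess has order $e^D$, so that they have no finite factor.

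**Theorem 1.** *(i) If $\#K\geq h$ and $\bar\Delta_K\le D$, these algorithms return a set $H$ with*

$$Q(H)-Q(K)\le e(e^D-1)-D.$$

*(ii) Let $\varepsilon\in(0,1/2)$ be rational, $D>0$ and $r\geq1$ an integer. For some $n$ and $p$, with $h=n/2$, there are a sample of diagonal matrices and a set $K$ of size $(1-\varepsilon)n$ with $\bar\Delta_K\le D$ and the following property. Every set $H$ reached by concentration steps from an average of at most $r$ sample members satisfies*

$$Q(H)-Q(K)\geq\varepsilon f\big(e^{D/(2r-1)}\big)-D.$$

**Example.** For $r=1$, every matrix in the construction is the identity except for one noisy channel. Half of the clean matrices are noisy in channel 1, and the other half in channel 2. Each contaminant is slightly less noisy, in a channel of its own. A start that has not seen one of the clean groups prefers every contaminant to that group, and so the two groups are never brought together.

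## 3. The relaxed estimates

In the example, a concentration step charges for an unseen noisy channel in proportion to its power. If many members share that channel, the true cost is only logarithmic in the power. We therefore construct starts by minimizing a function that accounts for this sharing.

### 3.1. Computing the starts

Fix $k$ with $h<k\le n$, and $\eta\in(0,1]$. An *anchor of order $r$* is an average $A$ of $r$ sample members, with repetitions allowed. Put $c=1+1/r$ and

$$X_j=A^{-1/2}S_jA^{-1/2},\qquad Y_j=(r+1)X_j(rI+X_j)^{-1},\qquad Z_j=c^{-1}(X_j-I)^2(rI+X_j)^{-1}.$$

Thus $Y_j$ is a bounded version of $X_j$, while $Z_j\succeq0$ carries its large eigenvalues. They satisfy

$$X_j-I=c\,(Y_j-I+Z_j).\tag{3}$$

For an index set $J$ define

$$\Sigma(J)=I+\frac1k\sum_{j\in J}Z_j,\qquad F(J)=\log|\Sigma(J)|.$$

For $x\in[0,1]^n$ with $\sum_jx_j=k$, write $J_\theta=\{j:x_j\geq\theta\}$ and $\bar Y_x=k^{-1}\sum_jx_jY_j$, and let

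$$\Psi(x)=\frac1k\sum_jx_jb_j+c\left\{\frac1k\sum_jx_j\operatorname{tr}f(Y_j)+(1+\eta)\Gamma\int_0^1F(J_\theta)\,d\theta+\frac{\|\bar Y_x-I\|^2}{4\eta}\right\}.\tag{4}$$

Adding $j\notin J$ to $J$ raises $F$ by $\log|I+k^{-1}Z_j^{1/2}\Sigma(J)^{-1}Z_j^{1/2}|$, which decreases as $J$ grows. Hence $F$ is submodular, with $F(\emptyset)=0$. For any such function the integral in (4) is convex in $x$ (Lovász, 1983). It follows that $\Psi$ is convex.

**Algorithm 1.** Choose $\eta$ and an integer $R\ge1$. Carry out the following for each $k=h+1,\dots,n$ and each anchor $A$ of order at most $R$.

- **Relaxation step.** Find a minimizer $x$ of $\Psi$.
- **Concentration step.** For each of the at most $n$ non-empty level sets $J_\theta$, $\theta>0$, compute $H\big(A^{1/2}\Sigma(J_\theta)A^{1/2}\big)$.

Among all sets obtained, return the set $H$ with the least $Q(H)$, and the estimate $\bar S_H$.

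Two lemmas underlie the analysis. The first says that nothing is lost in passing from $\Psi$ to a subsample.

**Lemma 1.** *For every anchor and every feasible $x$, one of the sets computed in the concentration step has $Q(H)\le\Psi(x)$.*

The second evaluates the terms of $\Psi$ at the indicator of the clean set, for a random clean anchor.

**Lemma 2.** *Let $\#K=k$ and $D=\bar\Delta_K$. Let $A$ be the average of $r$ members drawn independently and uniformly from $K$. Put $\bar Y=k^{-1}\sum_{j\in K}Y_j$,*

$$D_r=\log|\bar S_K|-E\log|A|,\qquad v_r=E\|\bar Y-I\|^2.$$

*Then $0\le D_r\le D$, and*

*(a) $E\big[k^{-1}\sum_{j\in K}\operatorname{tr}f(Y_j)\big]=D-D_{r+1}$;*

*(b) $0\le D_r-D_{r+1}\le D/r$, and $\sum_{r\geq1}v_r/(r+2)\le D$;*

*(c) $E\,F(K)\le D_r+c\sqrt{2Dv_r}$.*

Since the harmonic series diverges, (b) makes $v_r$ small relative to $D$ for some $r$ in a range that does not depend on the sample. The costs in (a) and (c) then add up to nearly $D$. This way of choosing $r$ resembles the telescoping argument in the correlation rounding of Barak et al. (2011).

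**Theorem 2.** *For every positive definite sample, and simultaneously at all $k>h$, Algorithm 1 has*

*(i) factor $23\,\Gamma$, if $R=1$ and $\eta=1/3$;*

*(ii) factor $(1+\eta)^7\,\Gamma$, if $R\geq(\eta^{-1}+3)\exp(\eta^{-2})$.*

*For rational data and fixed $R$ and rational $\eta$, these factors are attained in time polynomial in the length of the input.*

Part (i) uses the same $n$ matrices as the original algorithms, now as anchors. Part (ii) identifies the limiting constant. Its running time is a polynomial of very high degree, and we do not propose it for practical use.

### 3.2. Breakdown properties

The relaxed estimates satisfy the same breakdown bound that Lind et al. give for the exact ones. Let $h\geq n/2$, suppose that a sample has $n_0$ singular members, and replace any $m<n-h-n_0$ members arbitrarily. Discard singular matrices and apply Algorithm 1.

The unaltered non-singular members form a set $K$ with $\#K>h$, so the output $H$ contains some $j\in K$. For TMIL, Theorem 2 bounds $\Delta(S_j,\bar S_H)\le h\bar\Delta_H$ independently of the replacements. For MILD it bounds $|\bar S_H|$, while $\bar S_H\succeq S_j/h$. In either case the eigenvalues of $\bar S_H$ stay away from $0$ and $\infty$. The breakdown point is therefore at least $(n-h-n_0)/n$.

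## 4. The lower bound

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) concerns regular weighted graphs. It asserts that for every $\gamma>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two cases: some set containing a fraction $\delta$ of the vertices has edge expansion at most $\gamma$, or every such set has expansion at least $1-\gamma$. We use only the following consequence.

**Proposition 1** (Manurangsi, 2018; Lemma 9 of the arXiv version). *Assume SSEH. For every $\gamma>0$, given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish whether it has a complete bipartite subgraph with $(1/2-\gamma)N$ vertices on each side, or has none with $\gamma N$ vertices on each side.*

For diagonal matrices with a few very large entries, the information loss essentially counts the channels that are noisy in some member of the subsample. This turns the problem into that of minimizing a union of sets (see Chlamtáč et al., 2017), and leads to a bound matching Theorem 2(ii).

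**Theorem 3.** *Assume SSEH and P $\neq$ NP. Fix rationals $1/2\le\beta<\kappa<1$, and consider samples with $h=\beta n$ and $k=\kappa n$, the dimension being part of the input. For no constant $C<\Gamma=(1-\beta)/(\kappa-\beta)$ does a polynomial-time algorithm have factor $C$ at $k$. This holds even for diagonal matrices with positive integer entries.*

If P $\ne$ NP is strengthened to NP $\not\subseteq$ BPP, the same proof covers randomized algorithms, including a genetic search run for polynomial time. Letting $\kappa$ decrease to $\beta$ also shows that, under the assumptions of Theorem 3, the exact minimum of $\bar\Delta_H$ cannot be approximated in polynomial time within any constant factor.

## Appendix. Derivations

**Proof of Theorem 1.** (i) Choose $a\in K$ with $\ell=\Delta(S_a,\bar S_K)\le D$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\bar S_K^{-1}S_a$. The function $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}\,ds$ is increasing and equals $1/e$ at $u=-1$. Taking $u=\lambda-1$ gives

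$$f(\lambda)+f(1/\lambda)=\frac{(\lambda-1)^2}{\lambda}\le e\,\frac{e^{\lambda-1}-\lambda}{\lambda}=e\big(e^{f(\lambda)}-1\big).$$

Now $\sum_if(\lambda_i)=\ell$, and $e^s-1$ is superadditive on $[0,\infty)$. Hence

$$\Delta(\bar S_K,S_a)=\sum_if(1/\lambda_i)\le e(e^\ell-1)-\ell\le e(e^D-1)-D.$$

By (1) and (2) this bounds $Q(H(S_a))-Q(K)$, and later steps do not increase $Q$.

(ii) Put $L=e^{D/(2r-1)}$. Divide $K$ into $2r$ *clean types* of equal size, and make each of the $\varepsilon n$ contaminants a type by itself. There is one coordinate for each type. A matrix of type $i$ is the identity with its $i$th diagonal entry replaced by $L_i$. We take $L_i\in(L+\sigma,L+2\sigma)$ for contaminants and $L_i\in(L+2\sigma,L+3\sigma)$ for clean types.

As $\sigma\to0$,

$$\bar\Delta_K\to2r\log\Big(1+\frac{L-1}{2r}\Big)-\log L<(2r-1)\log L=D.$$

We may therefore fix $\sigma>0$, independently of $n$, so that $\bar\Delta_K+\log(1+3\sigma/L)\le D$.

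Let $\Sigma$ be a weighted average giving total weight $w_i$ to type $i$. Apart from a term common to all types, the score of type $i$ is $\omega(L_i,w_i)$, where

$$\omega(\ell,w)=\frac{\ell-1}{1+w(\ell-1)}-\chi\log\ell,$$

with $\chi=1$ for TMIL and $\chi=0$ for MILD. Each $\omega(\cdot,w)$ is analytic and non-constant. Choosing the $L_i$ in turn, each outside a countable set, ensures that distinct types never tie when the weights are rational. Then $H(\Sigma)$ consists of whole types and part of at most one more.

Suppose that $\Sigma$ has rational weights and involves at most $r$ clean types. We claim that $H(\Sigma)$ also meets at most $r$ clean types. This is clear unless it meets a clean type of weight zero. In that case it contains every contaminant, because $\omega$ decreases in $w$ and $\omega(\cdot,0)$ increases on $(1,\infty)$. Only $(1/2-\varepsilon)n$ places remain, fewer than the $(1-\varepsilon)n/2$ members of $r$ whole clean types. The claim follows.

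By induction, every set $H$ reached has at most $(1-\varepsilon)n/2$ clean members, and so at least $\varepsilon h$ contaminants. The loss $\bar\Delta_H$ is a sum of non-negative contributions from the coordinates. The coordinate of a selected contaminant contributes

$$\frac1h\Big\{h\log\Big(1+\frac{L_i-1}h\Big)-\log L_i\Big\}.$$

As $h\to\infty$ the expression in braces tends uniformly to $f(L_i)\geq f(L+\sigma)>f(L)$. Thus $\bar\Delta_H\geq\varepsilon f(L)$ for large $n$. Since $\bar b_H-\bar b_K\geq-\log(1+3\sigma/L)$, we obtain $Q(H)-Q(K)\geq\varepsilon f(L)-D$. □

**Proof of Lemma 1.** We first bound the score of a single matrix. For $\lambda>0$, the arithmetic–geometric mean inequality gives $(r+1)\lambda/(r+\lambda)\le\lambda^{1/c}$. Hence $c\log|Y_j|\le\log|X_j|$, and (3) yields

$$\operatorname{tr}f(X_j)\le c\{\operatorname{tr}f(Y_j)+\operatorname{tr}Z_j\}.$$

Let $\Sigma\succeq I$ and $B=I-\Sigma^{-1}$. The eigenvalues of $B$ lie in $[0,1)$, so

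$$\|B\|^2\le\operatorname{tr}B\le\log|\Sigma|.\tag{A.1}$$

We have $\Delta(X_j,\Sigma)=\operatorname{tr}f(X_j)+\log|\Sigma|-\operatorname{tr}(BX_j)$ and $X_j=c(Y_j+Z_j)-(c-1)I$. Therefore

$$\Delta(X_j,\Sigma)\le c\left\{\operatorname{tr}f(Y_j)+\log|\Sigma|-\operatorname{tr}(BY_j)+\operatorname{tr}(\Sigma^{-1}Z_j)\right\}.\tag{A.2}$$

Next we construct weights for (2). Let $t$ be the largest $\theta\in(0,1]$ with $\sum_{j\in J_\theta}x_j\geq h$. Then $\sum_{x_j>t}x_j<h$, and so

$$n-k=\sum_j(1-x_j)\geq\Big(\frac1t-1\Big)\sum_{x_j\le t}x_j\geq\Big(\frac1t-1\Big)(k-h).$$

Thus $1/t\le\Gamma$. For $0<\theta\le t$ define

$$u_j(\theta)=\max(x_j/t,1)\,\mathbf 1\{x_j\geq\theta\},\qquad U(\theta)=\sum_ju_j(\theta).$$

These satisfy

$$\int_0^tu_j(\theta)\,d\theta=x_j,\qquad u_j(\theta)\le\frac1t\le\frac{U(\theta)}h,\qquad U(\theta)\le\Gamma k.\tag{A.3}$$

The first two statements follow from the definitions. For the third,

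$$U(\theta)\le n+\sum_{x_j>t}\Big(\frac{x_j}t-1\Big)\le n+\Big(\frac1t-1\Big)\sum_{x_j>t}x_j\le n+(\Gamma-1)h=\Gamma k.$$

Write $\Sigma_\theta=\Sigma(J_\theta)$ and $B_\theta=I-\Sigma_\theta^{-1}$. Note that $\Delta(S_j,A^{1/2}\Sigma_\theta A^{1/2})=\Delta(X_j,\Sigma_\theta)$. Let $Q^*$ be the least value of $Q$ among the sets computed. Apply (2) with weights $u_j(\theta)/U(\theta)$, multiply by $U(\theta)$ and integrate. Since $\int_0^tU=k$,

$$kQ^*\le\sum_jx_jb_j+\int_0^t\sum_ju_j(\theta)\,\Delta(X_j,\Sigma_\theta)\,d\theta.\tag{A.4}$$

We insert (A.2). Its first two terms are handled by (A.3). For its last term, $u_j\le1/t$ gives

$$\sum_ju_j(\theta)\operatorname{tr}(\Sigma_\theta^{-1}Z_j)\le\frac kt\operatorname{tr}\{\Sigma_\theta^{-1}(\Sigma_\theta-I)\}=\frac kt\operatorname{tr}B_\theta.$$

For its third term, $B_\theta$ decreases with $\theta$ in the semidefinite order, and $Y_j\succeq0$. Hence $u_j(\theta)$ and $\operatorname{tr}(B_\theta Y_j)$ are both non-increasing, and Chebyshev's integral inequality gives

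$$\int_0^tu_j(\theta)\operatorname{tr}(B_\theta Y_j)\,d\theta\geq\frac{x_j}t\int_0^t\operatorname{tr}(B_\theta Y_j)\,d\theta.$$

Consequently (A.4) implies

$$Q^*\le\frac1k\sum_jx_jb_j+c\left\{\frac1k\sum_jx_j\operatorname{tr}f(Y_j)+\Gamma\int_0^tF(J_\theta)\,d\theta+\frac1t\int_0^t\operatorname{tr}\{B_\theta(I-\bar Y_x)\}\,d\theta\right\}.$$

By (A.1), the last integrand is at most $\eta F(J_\theta)+\|\bar Y_x-I\|^2/(4\eta)$. Since $1/t\le\Gamma$ and $F\geq0$, we conclude that $Q^*\le\Psi(x)$. □

**Proof of Lemma 2.** Let $S^{(1)},S^{(2)},\dots$ be independent uniform draws from $K$, and let $A_s$ be the average of the first $s$, so that $A=A_r$. Concavity of the log determinant gives $0\le D_s\le D_1=D$. Let $X,Y$ and $X',Y'$ be the matrices formed from $S^{(r+1)}$ and $S^{(r+2)}$ with anchor $A$.

(a) The matrix $Y$ is similar to $A_{r+1}^{-1}S^{(r+1)}$. By exchangeability,

$$E\operatorname{tr}\bar Y=E\operatorname{tr}Y=E\operatorname{tr}(A_{r+1}^{-1}A_{r+1})=p.\tag{A.5}$$

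Hence $E\operatorname{tr}f(Y)=-E\log|Y|=D-D_{r+1}$.

(b) Put $P=Y/(r+1)$, $P'=Y'/(r+1)$ and $z_0=(r+1)^{-2}$. Since $(I+X/r)P=X/r$, and likewise for $P'$,

$$I+\frac{X+X'}r=\Big(I+\frac Xr\Big)(I-PP')\Big(I+\frac{X'}r\Big).$$

The determinant of the left side is $\{(r+2)/r\}^p|A_{r+2}|/|A_r|$. That of each outer factor on the right is distributed as $\{(r+1)/r\}^p|A_{r+1}|/|A_r|$. Taking expected logarithms gives

$$D_r-2D_{r+1}+D_{r+2}=p\log(1-z_0)-E\log|I-PP'|.$$

The eigenvalues of $PP'$ are real and lie in $(0,1)$. Bounding the convex function $-\log(1-z)$ below by its tangent at $z_0$, we get

$$D_r-2D_{r+1}+D_{r+2}\geq\frac{E\operatorname{tr}(PP')-pz_0}{1-z_0}=\frac{E\operatorname{tr}(YY')-p}{r(r+2)}=\frac{v_r}{r(r+2)}.\tag{A.6}$$

The last equality uses (A.5) and the fact that, given $A$, the matrices $Y$ and $Y'$ are independent with mean $\bar Y$.

By (A.6) the differences $d_r=D_r-D_{r+1}$ are non-increasing. They are non-negative because $D_r$ is bounded. Thus $rd_r\le d_1+\dots+d_r\le D$. Also, for every $s$,

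$$\sum_{r=1}^s\frac{v_r}{r+2}\le\sum_{r=1}^sr(d_r-d_{r+1})=\sum_{r=1}^sd_r-sd_{s+1}\le D.$$

(c) Let $T=A^{1/2}\bar S_K^{-1}A^{1/2}$. As $E\operatorname{tr}T=p$, we have $E\operatorname{tr}f(T)=-E\log|T|=D_r$. By (3),

$$W:=\frac ck\sum_{j\in K}Z_j=T^{-1}-I-c(\bar Y-I)\succeq0.$$

Define $\nu(a)=a$ for $a\le1$ and $\nu(a)=1+\log a$ for $a>1$. Put $M=\min(T,1)$ and $N=\nu(T)$, so that $N\succeq M$. The inequality $\log|M(I+W)|\le\operatorname{tr}\{M(I+W)\}-p$ gives

$$F(K)\le\log|I+W|\le\operatorname{tr}f(M)+\operatorname{tr}(MW)\le\operatorname{tr}f(M)+\operatorname{tr}(NW).$$

For every $a>0$,

$$f(\min(a,1))+\nu(a)\Big(\frac1a-1\Big)\le-\log a,\qquad(\nu(a)-1)^2\le2f(a).$$

The first inequality is an equality for $a\le1$, and reduces to $1+\log a\le a$ for $a>1$. The second follows from the series for $-\log(1-u)$ when $a\le1$, and from that for $e^u$ when $a>1$. Therefore

$$F(K)\le-\log|T|-c\operatorname{tr}(\bar Y-I)+c\,\|N-I\|\,\|\bar Y-I\|,\qquad E\|N-I\|^2\le2D_r\le2D.$$

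Take expectations, using (A.5) and the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** Fix $K$ of size $k>h$, and let $D=\bar\Delta_K$. The indicator vector of $K$ is feasible, and its level sets for $0<\theta\le1$ all equal $K$. By Lemma 1, the output satisfies $Q(H)\le\Psi(\mathbf 1_K)$ for every anchor tried. Averaging over the random anchor of Lemma 2 gives, for each $r\le R$,

$$Q(H)-\bar b_K\le c\left\{D-D_{r+1}+(1+\eta)\Gamma\big(D_r+c\sqrt{2Dv_r}\big)+\frac{v_r}{4\eta}\right\}.\tag{A.7}$$

Factor $C$ means precisely that the left side is at most $CD$.

For (i), we have $c=2$ and $v_1\le3D$. Since $\Gamma\geq1$, the right side of (A.7) is at most

$$2\left\{1+\tfrac43(1+2\sqrt6)+\tfrac94\right\}\Gamma D\le22.3\,\Gamma D.$$

For (ii), put $r_0=\lceil1/\eta\rceil$. Then

$$\sum_{r=r_0}^R\frac1{r+2}\geq\log\frac{R+3}{r_0+2}\geq\eta^{-2}.$$

By Lemma 2(b), some $r\in[r_0,R]$ has $v_r\le\eta^2D$. For this $r$ we also have $D_r-D_{r+1}\le\eta D$ and $c\le1+\eta\le2$. The right side of (A.7) is then at most

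$$(1+\eta)^2\left\{1+\eta+2\sqrt2\,\eta+\frac\eta4\right\}\Gamma D,$$

and the coefficient of $\Gamma D$ is strictly less than $(1+\eta)^7$.

It remains to consider running time and precision. There are $O(n^{R+1})$ convex programs. The $Y_j$ and $Z_j$ are simultaneously similar to rational functions of $A^{-1}S_j$. Hence, at rational $x$, evaluating $\Psi$ or a subgradient requires only rational arithmetic and logarithms of rationals. The ellipsoid method (Grötschel et al., 1988) therefore minimizes $\Psi$ to within $2^{-\ell}$ in time polynomial in $\ell$ and the input length. The scores can be computed to the same accuracy.

If $D>0$, then $kD$ is the logarithm of a rational number of polynomial length, so $\log(1/D)$ is polynomially bounded above. With a polynomial choice of $\ell$, the errors are absorbed by the slack in the two constants. If $D=0$, the members of $K$ coincide. This case is covered by also trying $h$ copies of any matrix that occurs at least $h$ times. Values of $Q$ can be compared exactly, since $e^{hQ(H)}$ is rational. □

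Theorem 3 needs one preliminary result. For a bipartite graph, let $\mathcal N(A)$ denote the neighbourhood of a set $A$ of left vertices. The *density* of a set is the fraction of its side that it occupies. Call the graph *$\gamma$-connecting* if every $A$ of density at least $\gamma$ has a neighbourhood of density greater than $1-\gamma$. In a *product* of bipartite graphs the vertices are tuples, adjacent when they are adjacent in every coordinate.

**Lemma 3.** *For $\gamma\le1/3$, the product of two $\gamma$-connecting graphs is $3\gamma$-connecting.*

**Proof of Lemma 3.** Let $A$ have density at least $3\gamma$. Call $u_1$ heavy if its section $A_{u_1}=\{u_2:(u_1,u_2)\in A\}$ has density at least $\gamma$. The heavy vertices have density at least $2\gamma$, and for each of them $\mathcal N(A_{u_1})$ has density greater than $1-\gamma$.

By Markov's inequality, more than a fraction $1-2\gamma$ of the right vertices $v_2$ lie in $\mathcal N(A_{u_1})$ for at least half of the heavy $u_1$. For such a $v_2$, those $u_1$ have density at least $\gamma$. Hence $(v_1,v_2)\in\mathcal N(A)$ for more than a fraction $1-\gamma$ of the $v_1$. Finally, $(1-2\gamma)(1-\gamma)>1-3\gamma$. □

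**Proof of Theorem 3.** We may assume $1\le C<\Gamma$. Choose an integer $q\geq1$, a multiple $\mu\in(0,1)$ of $2^{-q}$ and a rational $\rho\in(0,1/3)$ with

$$\mu-\rho\geq\frac1\Gamma+\frac\rho{1-\beta},\qquad C(\mu+\rho)<1-3\rho.\tag{A.8}$$

This is possible by taking $1/\Gamma<\mu<1/C$ and then $\rho$ small. Put $\gamma=3^{-q}\rho$. Fix a set $\mathcal F\subseteq\{0,1\}^q$ of size $\mu2^q$ that is closed under changing zeros to ones.

Fix also a $\gamma$-connecting graph $G_0$ in which each left vertex has a neighbourhood of density at most $\gamma$. A large random bipartite graph with edge probability $\gamma/2$ has both properties, by a union bound.

Let $G$ be the bipartite complement of an instance of Proposition 1. It is NP-hard to distinguish the following cases:

- (I) some set $A$ of density at least $1/2-\gamma$ has a neighbourhood of density at most $1/2+\gamma$;
- (II) $G$ is $\gamma$-connecting.

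Form the product of $G_0$ with $q$ copies of $G$. Let $\mathcal U$ be its left side, and index the coordinates by its $p$ right vertices. Take $n$ to be a constant multiple of $\#\mathcal U$ for which all counts below are integers, and let $L=n^{\lceil1/\rho\rceil}$. For $u\in\mathcal U$, let $S_u$ be diagonal, with entry $L$ at the neighbours of $u$ and $1$ elsewhere.

The sample consists of $(\beta-\rho)n$ identity matrices and $(1-\beta+\rho)n$ further matrices, among which each $u$ is represented equally often. It is constructed in polynomial time, and each member has $0\le\log|S_j|\le\rho p\log L$. In particular, for either criterion and any index set $H$,

$$\bar\Delta_H\le Q(H)\le\log|\bar S_H|.$$

In case (II), the product is $\rho$-connecting by Lemma 3. Any $H$ of size $h$ contains at least $\rho n$ of the further matrices, and these represent a subset of $\mathcal U$ of density at least $\rho$. Hence at least $(1-\rho)p$ diagonal entries of $\bar S_H$ are at least $L/n\geq L^{1-\rho}$, and the rest are at least 1. Thus

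$$Q(H)\geq\{(1-\rho)^2-\rho\}\,p\log L\geq(1-3\rho)\,p\log L.\tag{A.9}$$

In case (I), let $\mathcal U_0$ consist of the tuples $(u_0,u_1,\dots,u_q)$ with $(\mathbf 1_A(u_i))_{i=1}^q\in\mathcal F$. Every neighbour $(v_0,v_1,\dots,v_q)$ of such a tuple has $(\mathbf 1_{\mathcal N(A)}(v_i))_{i=1}^q\in\mathcal F$.

The probability of $\mathcal F$ under independent Bernoulli$(a)$ coordinates is non-decreasing and $q$-Lipschitz in $a$, and equals $\mu$ at $a=1/2$. Since $q\gamma\le\rho$, the set $\mathcal U_0$ has density at least $\mu-\rho$, and its neighbourhood has density at most $\mu+\rho$.

By (A.8), the identity matrices and the representatives of $\mathcal U_0$ together number at least

$$(\beta-\rho)n+(\mu-\rho)(1-\beta)n\geq\kappa n.$$

Any set $K$ of $k$ of them has $\bar\Delta_K\le Q(K)\le(\mu+\rho)p\log L$. An algorithm with factor $C$ therefore returns a set with

$$Q(H)\le C(\mu+\rho)\,p\log L<(1-3\rho)\,p\log L.$$

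In view of (A.9), evaluating $Q$ at its output distinguishes (I) from (II). □
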